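# A Short Proof of Convergence and Complexity for the Two-Level Linear Relaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiao and Shang proposed a branch-and-bound algorithm for generalized linear fractional programming, which is defined when all numerators and denominators are positive on the initial rectangle. In this setting we give a short proof of its global convergence and of its iteration bound. One elementary enclosure lemma, applied once to the logarithm and once to the exponential, replaces the whole error analysis and divides the constant in the bound by three. That constant involves an upper bound for the first-level relaxations over all sub-rectangles. If it is computed from the initial rectangle alone, we show that the original iteration bound still holds for small tolerances but fails in general.

**Keywords** Generalized linear fractional programming · Branch-and-bound · Linear relaxation · Interval enclosure

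**Mathematics Subject Classification** 90C26 · 90C32

## 1 Introduction

Consider the generalized linear fractional programming problem

$$
(\mathrm{GLFP}):\quad
\begin{cases}
\max\ g(x)=\displaystyle\sum_{j=1}^p\alpha_j\prod_{t=1}^{T_j}\left(\frac{c_{jt}^\top x+d_{jt}}{e_{jt}^\top x+f_{jt}}\right)^{\gamma_{jt}}\\[2mm]
\text{s.t. } x\in D=\{x\in\mathbb R^N\mid Ax\le b\},
\end{cases}
$$

with real $\alpha_j,\gamma_{jt}$ and with $D$ nonempty and bounded. Let $X^0$ be the smallest rectangle containing $D$. As in the analysis of Jiao and Shang [1], all numerators and denominators are taken to be positive on $X^0$. We write $v$ for the optimal value.

The problem includes multiplicative, sum-of-ratios and signomial objectives. Branch-and-bound methods with linear relaxations were developed for geometric programs in Refs. [2,3], for multiplicative programs in Ref. [4], and for fractional programs in Ref. [5]. For GLFP, Jiao and Shang [1] relax logarithms and exponentials in turn by secants and tangents. Their main result is that the resulting algorithm converges globally [1, Theorem 3] and finds an $\varepsilon$-optimal solution within an explicit number of iterations [1, Theorem 6]. Their proof, the only one we know of, splits the relaxation error by level and by sign. It estimates the pieces twice, first for a limit and then for a rate. A subsequence argument and an enumeration of rectangles complete it.

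The aim of this note is to prove both theorems, for the same algorithm, without splitting the error. We observe that if $0\le\varphi'\le K$ on an interval $I$, then the values of $\varphi$ *and* those of a secant or tangent lie together in one interval of length $K|I|$. Applying this twice puts each term of $g$ and its relaxation into the same short interval. The resulting gap bound is one third of that in [1, Theorem 4]. A single count in the search tree then gives both convergence and complexity.

Propagating the width of an enclosure through a composition is a basic idea of interval analysis [6]. Interval bounds also enter the convergence theory of McCormick relaxations, due to Scott et al. [7] and Bompadre and Mitsos [8]. The passage from a vanishing gap to convergence is classical [9], and bounding a bisection tree by its depth is standard. Our contribution is to use a common enclosure for the secant and tangent relaxation of Ref. [1]. No result from these references is needed in the proofs.

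Three points in Ref. [1] have to be made precise for its statements to hold. Positivity on $X^0$ is an assumption, without which the algorithm is undefined (Remark 2). A negative number of bisections in the iteration bound must be read as zero (Remark 1). The constant $\hat Z_j^{uu}$ must bound the first-level relaxations on all sub-rectangles, which is how Ref. [1] uses it. With the constant from $X^0$ alone, we prove the bound for small $\varepsilon$ and disprove it in general.

Section 2 recalls the relaxation. Section 3 states the algorithm and contains the complete proof. Section 4 discusses the constant and the positivity assumption, and Sect. 5 concludes.

## 2 The Two-Level Linear Relaxation

We restate the construction of Ref. [1] in compact notation. For a rectangle $X=[\underline x,\bar x]\subseteq X^0$, let $w_i(X)=\bar x_i-\underline x_i$ and $\Delta(X)=\max_i w_i(X)$. The length of an interval $I$ is $|I|$.

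List the numerators and denominators of the $j$th product as affine functions $y_{jr}$, $r=1,\dots,2T_j$, with gradients $q_{jr}$. Give a numerator the weight $a_{jr}=\gamma_{jt}$ and a denominator the weight $a_{jr}=-\gamma_{jt}$. Then

$$
g(x)=\sum_{j=1}^p\alpha_j\exp Z_j(x),\qquad Z_j(x)=\sum_r a_{jr}\ln y_{jr}(x).
$$

The two *estimators* of $\ln$ or $\exp$ on a compact interval are the secant through the endpoints and the tangent parallel to it. By concavity or convexity, one lies above the function on the interval and the other lies below it. On a one-point interval, both are the tangent at that point.

**First level.** In $Z_j$, replace the $r$th logarithm by an estimator on the interval $y_{jr}(X)$. Taking the upper estimator when $a_{jr}\ge0$ and the lower one otherwise gives an affine function $Z^u_{j,X}$. The opposite choices give $Z^l_{j,X}$. Thus, on $X$,

$$
Z^l_{j,X}\le Z_j\le Z^u_{j,X}\le Z_j^{uu}(X):=\max_{x\in X}Z^u_{j,X}(x). \tag{1}
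$$

**Second level.** If $\alpha_j\ge0$, let $W_j=Z^u_{j,X}$ and let $h_j$ be the upper estimator of $\exp$ on $W_j(X)$. If $\alpha_j<0$, let $W_j=Z^l_{j,X}$ and let $h_j$ be the lower estimator of $\exp$ on $W_j(X)$. In both cases, on $X$,

$$
\alpha_j\exp Z_j\le\alpha_j\exp W_j\le\alpha_jh_j(W_j). \tag{2}
$$

Hence the affine function $g^u_X=\sum_j\alpha_jh_j(W_j)$ satisfies $g\le g^u_X$ on $X$. When $X$ meets $D$, the linear programming relaxation problem

$$
(\mathrm{LPRP}):\quad \mathrm{UB}(X)=\max\{g^u_X(x)\mid x\in X\cap D\}
$$

gives an upper bound for $g$ on $X\cap D$.

## 3 The Algorithm, Its Convergence and Its Complexity

### 3.1 Branch-and-bound algorithm

The following is the algorithm of Ref. [1], with its two termination tests merged. The tolerance is $\varepsilon\ge0$, the best known feasible point is $x^k$, and $\mathrm{LB}_k=g(x^k)$. One iteration is one bisection.

**Algorithm 1**

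**Step 1** (Initializing) Solve LPRP over $X^0$ and let $x^0$ be its solution. Set $\Omega=\{X^0\}$ and $k=0$.

**Step 2** (Terminating) Delete from $\Omega$ every $X$ with $\mathrm{UB}(X)\le \mathrm{LB}_k+\varepsilon$. If $\Omega$ is empty, stop and return $x^k$.

**Step 3** (Branching) Take out of $\Omega$ a rectangle $X^k$ with the largest upper bound, and bisect one of its longest edges.

**Step 4** (Reducing) Shrink each half to a possibly empty sub-rectangle, keeping every feasible point $x$ with $g(x)\ge\mathrm{LB}_k$.

**Step 5** (Bounding) For each reduced rectangle that meets $D$, solve LPRP and add the rectangle to $\Omega$. Let $x^{k+1}$ be the best point among $x^k$, the new LPRP solutions, and the feasible midpoints of the new rectangles. Increase $k$ by one and go to Step 2.

Step 4 allows any reduction rule with the stated property, and the rule of Ref. [1] has it. Indeed, for a half $X$ write $g^u_X(x)=\sum_i\beta_ix_i+\delta$ and $R=\max_Xg^u_X$. That rule deletes $x\in X$ when

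$$
R<\mathrm{LB}_k\qquad\text{or}\qquad R-\max\{\beta_i\underline x_i,\beta_i\bar x_i\}+\beta_ix_i<\mathrm{LB}_k\ \text{ for some } i,
$$

and both left-hand sides are at least $g^u_X(x)\ge g(x)$.

### 3.2 Convergence analysis

**Lemma 1** *Let $0\le\varphi'\le K$ on a compact interval $I$. Let $h$ be the secant of $\varphi$ through two points of $I$, or its tangent at a point of $I$. Then $\varphi(I)\cup h(I)$ lies in an interval of length $K|I|$.*

**Proof** Choose $u_0\in I$ with $h(u_0)=\varphi(u_0)$. By the mean value theorem, the slope of $h$ is in $[0,K]$. So for $u\in I$, both $\varphi(u)-\varphi(u_0)$ and $h(u)-\varphi(u_0)$ lie between $0$ and $K(u-u_0)$, and hence in the interval $K\cdot(I-u_0)$. ∎

Put

$$
m_{jr}=\min_{X^0}y_{jr}>0,\qquad L_{ji}=\sum_r\frac{|a_{jr}q_{jri}|}{m_{jr}},\qquad s_j(X)=\sum_{i=1}^NL_{ji}\,w_i(X).
$$

**Theorem 1** *For every rectangle $X\subseteq X^0$ and every $x\in X$,*

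$$
0\le g^u_X(x)-g(x)\le\sum_{j=1}^p|\alpha_j|\exp\big(Z^{uu}_j(X)\big)\,s_j(X). \tag{3}
$$

*Moreover, for every $j$,*

$$
Z_j^{uu}(X)\le Z_j^{uu}(X^0)+s_j(X). \tag{4}
$$

**Proof** The interval $y_{jr}(X)$ has length $\sum_i|q_{jri}|w_i(X)$, and $0\le\ln'\le1/m_{jr}$ on it. Apply Lemma 1 to each logarithm, multiply the enclosing intervals by $a_{jr}$, and add them. This shows that, for $W=Z^l_{j,X}$ and for $W=Z^u_{j,X}$,

$$
Z_j(X)\cup W(X)\ \text{ lies in an interval of length } s_j(X). \tag{5}
$$

In particular, $Z^u_{j,X}\le Z_j+s_j(X)\le Z_j^{uu}(X^0)+s_j(X)$ on $X$, which is (4).

Let $J$ be the smallest interval containing $Z_j(X)\cup W_j(X)$. Then $|J|\le s_j(X)$ by (5), and $0\le\exp'\le\exp Z_j^{uu}(X)$ on $J$ by (1). Since $h_j$ is a secant or tangent taken at points of $J$, Lemma 1 gives

$$
\big|h_j(W_j(x))-\exp Z_j(x)\big|\le\exp\big(Z^{uu}_j(X)\big)\,s_j(X).
$$

Multiplying by $|\alpha_j|$ and summing gives the upper bound in (3). The lower bound follows from (2). ∎

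By (4) and $s_j(X)\le s_j(X^0)$, the constants

$$
\hat Z_j=\sup_{X\subseteq X^0}Z_j^{uu}(X),\qquad \mu=\max_{1\le i\le N}\sum_{j=1}^p|\alpha_j|\exp(\hat Z_j)\,L_{ji} \tag{6}
$$

are finite. A selected rectangle $X^k$ has survived Step 2, and its LPRP solution $z$ satisfies $g(z)\le\mathrm{LB}_k$. Therefore (3) gives

$$
\varepsilon<\mathrm{UB}(X^k)-\mathrm{LB}_k\le g^u_{X^k}(z)-g(z)\le N\mu\,\Delta(X^k). \tag{7}
$$

It remains to count the large rectangles. For $\rho\ge0$, let

$$
H_\rho(X)=\sum_{i=1}^N\big\lceil\log_2\max\{1,\rho\,w_i(X)\}\big\rceil .
$$

**Lemma 2** *In any run of Algorithm 1, at most $2^{H_\rho(X^0)}-1$ indices $k$ satisfy $\rho\Delta(X^k)>1$.*

**Proof** The generated rectangles form a binary tree with root $X^0$. Call $X$ large if $\rho\Delta(X)>1$. A large rectangle has $H_\rho\ge1$, and its ancestors are large. Bisecting a longest edge of a large rectangle lowers $H_\rho$ by one, and reduction cannot raise it. So every large rectangle has depth less than $H_\rho(X^0)$. A binary tree has at most $2^{H_\rho(X^0)}-1$ such nodes. ∎

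**Theorem 2** *If Algorithm 1 stops, it returns a feasible point $x^k$ with $g(x^k)\ge v-\varepsilon$. Otherwise $g(x^k)\to v$, and every accumulation point of $\{x^k\}$ is a global optimal solution of GLFP.*

**Proof** A feasible point $x$ is discarded only in Step 2 or Step 4, and then $g(x)\le\mathrm{LB}_k+\varepsilon$. This inequality persists because $\mathrm{LB}_k$ is nondecreasing. At termination all feasible points have been discarded, which proves the first claim.

Suppose the run is infinite. When $X^k$ is selected, each feasible point has been discarded or lies in a rectangle of $\Omega$. Hence $v\le\max\{\mathrm{LB}_k+\varepsilon,\mathrm{UB}(X^k)\}=\mathrm{UB}(X^k)$, and (7) gives

$$
0\le v-g(x^k)\le N\mu\,\Delta(X^k).
$$

Since Lemma 2 holds for every $\rho$, we have $\Delta(X^k)\to0$. The second claim follows because $D$ is closed and $g$ is continuous. ∎

### 3.3 Computational complexity

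**Theorem 3** *For every $\varepsilon>0$, Algorithm 1 returns a global $\varepsilon$-optimal solution after at most*

$$
\hat N(\mu)=2^{\sum_{i=1}^N\left\lceil\log_2\max\left\{1,\ N\mu(\bar x_i^0-\underline x_i^0)/\varepsilon\right\}\right\rceil}-1
$$

*iterations, where $\mu$ is given by (6). It solves at most $2\hat N(\mu)+1$ relaxation problems.*

**Proof** Take $\rho=N\mu/\varepsilon$. By (7), every iteration has $\rho\Delta(X^k)>1$. Now apply Lemma 2 and Theorem 2. Step 1 solves one relaxation problem, and each iteration solves at most two. ∎

**Remark 1** Theorem 2 is [1, Theorem 3]. The bound of [1, Theorem 6] is $\hat N(\lambda)$, where

$$
\lambda=3\max_i\sum_{j=1}^p|\alpha_j|\exp(\hat Z_j^{uu})\,L_{ji}
$$

and $\hat Z_j^{uu}$ serves as an upper bound for $Z_j^{uu}(X)$ over all $X\subseteq X^0$ [1, Sect. 3.3.1]. Any such bound is at least $\hat Z_j$, so $\lambda\ge3\mu$ and Theorem 3 implies that result. The maximum with $1$ is not printed in Ref. [1], but without it the bound would be negative for large $\varepsilon$. Inequality (3) also gives [1, Theorem 2], and [1, Theorem 4] without its factor $3$.

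## 4 The Constant and the Positivity Assumption

This section is not needed for Theorems 1–3. Ref. [1] writes $\hat Z_j^{uu}=\max_{x\in X^0}Z^u_j(x)$ without indicating the rectangle on which $Z_j^u$ is built. If it is built on $X^0$, the constant becomes

$$
\lambda_0=3\max_i\sum_{j=1}^p|\alpha_j|\exp\big(Z_j^{uu}(X^0)\big)L_{ji}.
$$

Tangents move when a rectangle is divided, so $Z_j^{uu}(X)$ can exceed $Z_j^{uu}(X^0)$. For small tolerances, the spare factor $3$ absorbs the difference.

**Proposition 1** *If $\varepsilon>0$ and $\varepsilon L_{ji}\le\lambda_0$ for all $i,j$, then Algorithm 1 stops after at most $\hat N(\lambda_0)$ iterations.*

**Proof** Suppose $N\lambda_0\Delta(X)\le\varepsilon$. Then $\varepsilon s_j(X)\le N\lambda_0\Delta(X)\le\varepsilon$, so $s_j(X)\le1$. By (4), $\exp Z_j^{uu}(X)\le3\exp Z_j^{uu}(X^0)$. Hence (3) gives $g^u_X-g\le N\lambda_0\Delta(X)\le\varepsilon$ on $X$. By the first two inequalities in (7), $X$ is never selected. Apply Lemma 2 with $\rho=N\lambda_0/\varepsilon$. ∎

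Without a restriction on $\varepsilon$, the bound $\hat N(\lambda_0)$ is false.

**Example 1** Let $N=1$, $D=X^0=[-1,1]$, $0<\tau\le1/2$ and $\alpha,\gamma>0$. Consider the three-term objective

$$
g(x)=\frac{x+2}{x+2}+\alpha(1+\tau x)^\gamma(1-\tau x)^\gamma-\alpha(1+\tau x)^\gamma(1-\tau x)^\gamma .
$$

Since $g\equiv1$, we always have $\mathrm{LB}_k=1$, and Step 4 removes nothing. The function $Z^u_{1,X^0}$ is a tangent of $\ln$ minus the parallel secant on $[1,3]$, so it is an absolute constant $\kappa>0$. Take $\varepsilon=\kappa$. By (2), $\mathrm{UB}(X^0)\ge\exp\kappa>1+\varepsilon$.

The tangent of $\ln$ with slope $\beta$ takes at $1$ the value

$$
\beta-1-\ln\beta=\tfrac12(\beta-1)^2+O(|\beta-1|^3).
$$

On $X^0$, both factors $1\pm\tau x$ give the same slope $\beta=1+O(\tau^2)$. On $[0,\sigma]$ with $0<\sigma\le1$, they give the slopes $1\mp\tau\sigma/2+O(\tau^2)$. Therefore

$$
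Z^u_{2,X^0}=Z^u_{3,X^0}\equiv\gamma\theta,\qquad Z^u_{2,[0,\sigma]}(0)=\gamma\theta_\sigma,
$$

where $0\le\theta=O(\tau^4)$ and $\theta_\sigma=\tau^2\sigma^2/4+O(\tau^3)$ do not depend on $\alpha$ or $\gamma$.

Set $\alpha=\exp(-\gamma\theta)/\gamma$. Since $L_{11}=2$ and $L_{21}=L_{31}\le2\gamma$, we get $\lambda_0\le6\exp\kappa+12$. Thus $\hat N(\lambda_0)$ is at most an absolute constant.

Given $n$, fix $\tau$ so small that $\theta_\sigma>\theta$ for $\sigma=1,\frac12,\dots,2^{-n}$. For these $\sigma$, (2) gives

$$
\mathrm{UB}([0,\sigma])\ge g^u_{[0,\sigma]}(0)\ge1+\alpha\big(\exp(\gamma\theta_\sigma)-1\big)\longrightarrow\infty\qquad(\gamma\to\infty).
$$

For large $\gamma$, Step 2 therefore deletes none of $X^0,[0,1],\dots,[0,2^{-n}]$. The algorithm must bisect all $n+2$ of them, and $n$ is arbitrary.

**Remark 2** Ref. [1] infers positivity on $X^0$ from positivity on $D$. This inference fails for $\frac32-x_1-x_2$ on $D=\{x\ge0\mid x_1+x_2\le1\}$, and the relaxation in Step 1 is then undefined. If positivity is known only on $D$, one can take all ranges in Sect. 2 over $X\cap D$ and put $m_{jr}=\min_Dy_{jr}$, at the cost of additional linear programs. The proofs of Theorems 1–3 apply to this variant with $x$ restricted to $X\cap D$, because $|y_{jr}(X\cap D)|\le\sum_i|q_{jri}|w_i(X)$ and $g$ is evaluated only at feasible points.

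## 5 Concluding Remarks

The convergence and complexity of the Jiao–Shang algorithm follow from two facts. Each term of the objective shares a short enclosing interval with its relaxation, and each bisection of a large rectangle lowers an integer $H_\rho$ by one. The argument accounts for the reduction step, needs no formula for the estimators, and does not require the upper bounds to be monotone under subdivision. It therefore applies equally when the tangents are taken at any other points of their intervals.
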